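# On Sharing a Sensing Matrix in Collaborative Compressive Sensing: A Coherence Limit and a Design for Generic Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative compressive sensing (CCS) system uses one $M\times N$ sensing matrix with $K$ dictionaries. We ask how incoherent this matrix can make all $K$ equivalent dictionaries, when $K\ge2$ is fixed and the dictionaries are independent, uniformly random orthonormal bases. Let $\tau=\sqrt{2\log(N/M)/M}$. If $N/M\to\infty$ and $\log N=o(M)$, then with high probability every sensing matrix, however it depends on the dictionaries, leaves one of them with mutual coherence at least $((1-1/K)^2-o(1))\tau$. If $M^{1+\gamma}\le N\le M^d$ for fixed $\gamma>0$ and $d$, a randomized polynomial-time design attains $((1-1/K)^{1/2}+\varepsilon)\tau$ for any fixed $\varepsilon>0$. In this range a single basis admits coherence $O(M^{-1/2})$, so a second dictionary already costs an unbounded factor. For $M^2\le N\le M^d$, we also show that keeping the bases separate, instead of merging them into one dictionary, lowers the optimal coherence by a fraction of at most $2/K+o(1)$.

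## 1. Introduction

In compressive sensing (CS), a signal $x=\Psi s\in\mathbb R^N$ with a sparse coefficient vector $s$ is observed through
$$y=\Phi x,$$
where $\Psi$ is the dictionary and $\Phi\in\mathbb R^{M\times N}$ is the sensing matrix. A computable measure of the quality of the equivalent dictionary $A=\Phi\Psi$ is its mutual coherence
$$\mu(A):=\max_{j\ne k}\frac{|\langle a_j,a_k\rangle|}{|a_j|\,|a_k|},$$
which we set to $1$ if a column vanishes. Standard decoders recover every $\kappa$-sparse $s$ when $\kappa<(1+1/\mu(A))/2$ [5].

Starting with Elad [2], many methods have been developed to reduce $\mu(\Phi\Psi)$ by adapting $\Phi$ to $\Psi$; see [3]. Their usual target is the Welch bound [4], which is about $M^{-1/2}$ for $N\gg M$. For one orthonormal basis and $N$ polynomial in $M$, this order is attainable: take $\Phi=A\Psi^\top$ with $A$ an algebraic frame [6].

Zhu, Li, Ding, Li and He [1] proposed the collaborative CS (CCS) system, in which $K$ dictionaries $\Psi_1,\dots,\Psi_K$ share one optimized sensing matrix and the $K$ reconstructions are fused. One of their reasons for preferring several small dictionaries is that a single large one has higher coherence. How far this advantage can be pushed depends on the two quantities
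$$\mu_K:=\inf_{\Phi\in\mathbb R^{M\times N}}\max_{i\le K}\mu(\Phi\Psi_i),\qquad 
\mu_\cup:=\inf_{\Phi\in\mathbb R^{M\times N}}\mu\big(\Phi[\Psi_1\ \cdots\ \Psi_K]\big).$$

We study them for dictionaries in generic relative position. Throughout, $K\ge2$ is fixed, the $\Psi_i$ are independent Haar orthogonal $N\times N$ matrices, and
$$\beta:=1-\frac1K,\qquad \rho:=\frac NM,\qquad \tau:=\sqrt{\frac{2\log\rho}{M}}.$$

This paper makes three contributions, each of which holds with high probability.

- The first is the lower bound $\mu_K\ge(\beta^2-o(1))\tau$, valid when $\rho\to\infty$ and $\log N=o(M)$ (Theorem 3.3). No structure or normalization is imposed on $\Phi$. Thus no design comes within a constant factor of the Welch bound, even for $K=2$.
- The second is an algorithm that attains $(\sqrt\beta+\varepsilon)\tau$ when $M^{1+\gamma}\le N\le M^d$ (Theorem 5.1). In this range $\mu_K=(1-\Theta(1/K))\tau$.
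- The third is the bound $\mu_\cup\le(1+o(1))\tau$ for $M^2\le N\le M^d$ (Theorem 5.2). In this range the coherence advantage of the CCS structure over the merged dictionary vanishes as $K$ grows.

The closest earlier results concern the Johnson–Lindenstrauss (JL) lemma. Bounds for a single frame, such as those of Welch and Alon [7], cannot exceed the order $M^{-1/2}$ for polynomial $N$, because algebraic frames attain that order. Larsen and Nelson [8] obtained the additional logarithm for linear maps by a union bound that uses more than $N^2$ independent vectors in $\mathbb R^N$. They pointed to the dependence among pairs as the obstacle to using fewer. Our bound needs only $2N$ vectors, and constrains only orthogonal pairs within each basis. The lower bounds for nonlinear maps [9, 10] use other configurations, and cannot apply to our constraints, since each basis alone embeds well. On the positive side, Jain [11] recently proved the sharp JL dimension bound, which implies $\mu_K=O(\tau)$. Our upper bounds concern the leading constant.

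Montanari and Zhou [12] showed that all fixed-dimensional projections of a sufficiently large Gaussian point cloud are nearly Gaussian. Lemma 2.2 is a statement of this kind for orthonormal bases. It allows growing dimension and arbitrary row weights, and its constant is nontrivial for $K=2$.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{S_q}$ for the operator, Frobenius and Schatten norms. Also $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and $\mathcal O_{M,N}=\{\Theta\in\mathbb R^{M\times N}:\Theta\Theta^\top=I\}$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural, $C$ denotes absolute constants, and "w.h.p." means with probability tending to one as $M\to\infty$. Constants in $O(\cdot)$ may depend on the fixed parameters. We use two standard facts [22].

- **(F1)** Let $z$ be a coordinate of a uniform unit vector in $\mathbb R^n$. Then $\mathbb P(|z|>b)\le2e^{-nb^2/2}$ and $\|z\|_{L^q}\le C\sqrt{q/n}$. If $b\to0$ and $nb^2\to\infty$, then $\mathbb P(|z|>b)=e^{-(1+o(1))nb^2/2}$.
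- **(F2)** Let $W$ be Wishart, that is, distributed as $ZZ^\top$ for a standard Gaussian $Z\in\mathbb R^{m\times N}$, $m\le N$. If $\Theta$ is independent and uniform on $\mathcal O_{m,N}$, then $W^{1/2}\Theta$ is standard Gaussian. Moreover, $\mathbb E(W-NI)^2=N(m+1)I$, and $\|W-NI\|\le C\sqrt{Nm}$ with probability at least $1-2e^{-m}$.

Section 2 shows that a shared sensing matrix must look partly Gaussian in some basis. Section 3 turns this into the lower bound. The design algorithm is given in Section 4 and analyzed in Section 5. Section 6 concludes, and the appendices contain the remaining proofs.

## 2. An Information-Based Framework for Shared Sensing Matrices

A sensing matrix can be tuned to one basis completely, but the information that a noisy copy of it carries must be divided among the $K$ independent bases. We first convert information into correlation with a Gaussian matrix, and then carry out this division.

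### 2.1. From mutual information to a Gaussian coupling

Let $R=\operatorname{diag}(r_1,\dots,r_M)\succeq0$ be nonzero. For $t>0$, define $\Gamma_t:=\operatorname{diag}\big((r_mt-1)_+\big)$.

**Lemma 2.1.** *Let $X\in\mathbb R^{M\times N}$ be random with finite second moment. Let $J(t):=I(X;\Gamma_t^{1/2}X+Z)$, where $Z$ is an independent standard Gaussian matrix. On an extension of the probability space there is a standard Gaussian matrix $G$ such that*
$$\mathbb E\langle X,RG\rangle=2\int_0^\infty J(t)\,\frac{dt}{t^2}.$$

*Proof.* A subscript $m$ denotes the $m$-th row. Put $a_m(t)=\sqrt{r_m}\,\mathbf 1\{r_mt>1\}$, and observe
$$dY_m=a_m(t)X_m\,dt+dB_m,$$
where $B$ is a standard Brownian motion independent of $X$. The integrals $\int_0^ta_m\,dY_m$ form a sufficient statistic, and $\int_0^ta_m^2=(r_mt-1)_+$. Hence the path up to time $t$ carries information $J(t)$ about $X$.

Let $\widehat X(t)$ be the conditional mean of $X$ given this path, and let $e_m(t)=\mathbb E|X_m-\widehat X_m(t)|^2$. Duncan's theorem [16] states that
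$$J(t)=\frac12\int_0^t\sum_ma_m(s)^2e_m(s)\,ds.$$
The innovation theorem [17] states that $d\widehat B_m=dB_m+a_m(X_m-\widehat X_m)\,dt$ defines a standard Brownian motion $\widehat B$.

For $r_m>0$, set
$$G_m=\int_{1/r_m}^\infty\frac{d\widehat B_m}{\sqrt{r_m}\,t},$$
and fill the other rows with independent Gaussians. The integrand is deterministic and has unit $L^2$ norm, so $G$ is standard Gaussian. Since $B$ is independent of $X$ and $\mathbb E\langle X_m,X_m-\widehat X_m\rangle=e_m$,
$$\mathbb E\langle X,RG\rangle=\int_0^\infty\sum_ma_m^2e_m\,\frac{dt}t=2\int_0^\infty J'(t)\,\frac{dt}t=2\int_0^\infty J(t)\,\frac{dt}{t^2}.$$
The last equality is Tonelli's theorem. ∎

### 2.2. Dividing the information among the dictionaries

**Lemma 2.2.** *Let $\Theta\in\mathcal O_{M,N}$ be a measurable function of $(\Psi_1,\dots,\Psi_K)$, and let $\mathcal E$ be an event of probability $e^{-\Lambda}$ determined by the dictionaries. Let $R$ be deterministic with $\operatorname{tr}R\le1$. Under $\mathbb P(\cdot\mid\mathcal E)$, there are a deterministic index $i$ and a jointly defined $U\in\mathbb R^{M\times N}$, whose columns are independent uniform unit vectors, such that*
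$$\sqrt{\frac MN}\;\mathbb E\langle\Theta\Psi_i,RU\rangle\ \ge\ \beta\operatorname{tr}R-\frac{\Lambda\|R\|}N-\sqrt{\frac{M+1}N}-\sqrt{\frac2M}.\tag{2.1}$$

*Proof.* Take a Haar orthogonal $Q\in\mathbb R^{N\times N}$ and an $M\times M$ Wishart matrix $W$, independent of each other and of the dictionaries. Define
$$G_0=W^{1/2}\Theta Q^\top,\qquad \Psi_i'=Q\Psi_i,\qquad X_i=G_0\Psi_i'=W^{1/2}\Theta\Psi_i.$$
By (F2), $G_0$ is standard Gaussian. Let $\sigma$ denote Haar measure. The law of $\Psi'=(\Psi_1',\dots,\Psi_K')$ has density at most $e^\Lambda$ with respect to $\sigma^{\otimes K}$.

Fix $t$, and let $Y=\Gamma_t^{1/2}G_0+Z$ with independent standard Gaussian noise $Z$. Then
$$J_0(t):=I(G_0;Y)=\frac N2\sum_m\log_+(r_mt).$$
Relative entropy with respect to a product measure is superadditive. Together with data processing, this gives
$$\sum_iI(\Psi_i';Y)\le\sum_i\mathbb E\,D(P_{\Psi_i'|Y}\|\sigma)\le\mathbb E\,D(P_{\Psi'|Y}\|\sigma^{\otimes K})\le I(\Psi';Y)+\Lambda\le J_0(t)+\Lambda.$$

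Let $J_i(t)$ be the function of Lemma 2.1 for $X_i$. We have $Y\Psi_i'=\Gamma_t^{1/2}X_i+Z\Psi_i'$, where $Z\Psi_i'$ is standard Gaussian and independent of $(G_0,\Psi')$. With $h$ denoting differential entropy,
$$I(G_0;Y\mid\Psi_i')=h(Y\Psi_i'\mid\Psi_i')-h(Z)\le h(Y\Psi_i')-h(Z)=J_i(t).$$
The chain rule gives $J_0(t)=I(\Psi_i';Y)+I(G_0;Y\mid\Psi_i')$. Summing over $i$, we obtain
$$\sum_iJ_i(t)\ge(K-1)J_0(t)-\Lambda.\tag{2.2}$$

Integrate (2.2) against $2t^{-2}dt$ over $t\ge1/\|R\|$, and use $\int_{1/r}^\infty\log(rt)\,t^{-2}dt=r$. The right side becomes $(K-1)N\operatorname{tr}R-2\Lambda\|R\|$. By Lemma 2.1, some $i$ therefore admits a standard Gaussian $G$ with
$$\mathbb E\langle X_i,RG\rangle\ge\beta N\operatorname{tr}R-\Lambda\|R\|.$$

Let $U$ be $G$ with normalized columns. Since $(W^{1/2}-\sqrt NI)^2\preceq(W-NI)^2/N$, fact (F2) yields
$$\mathbb E\|R^{1/2}(X_i-\sqrt N\Theta\Psi_i)\|_F^2\le M+1.$$
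A standard Gaussian $g\in\mathbb R^M$ has independent length and direction, and $\mathbb E(|g|-\sqrt M)^2\le2$. Hence
$$\mathbb E\|R^{1/2}(G-\sqrt MU)\|_F^2\le2N/M.$$
Both $\mathbb E\|R^{1/2}G\|_F^2$ and $N\|R^{1/2}\Theta\Psi_i\|_F^2$ are at most $N$. Two applications of the Cauchy–Schwarz inequality give (2.1). ∎

**Remark 2.1:**

- Coupling through the innovation process is a known device in transport inequalities and stochastic localization [14, 15]. The schedule $\Gamma_t$ is chosen here to make the bound linear in $R$. This is what allows us to treat sensing matrices that are not tight frames.
- The coefficient $K-1$ in (2.2) has a simple meaning. If $M/K$ rows are tuned to each basis, then every basis sees a fraction $\beta$ of the rows as noise.

## 3. The Coherence Limit of CCS Systems

### 3.1. Spectrum of a shared sensing matrix

Coherence is unchanged by scaling $\Phi$ or rotating it on the left. By the singular value decomposition, a sensing matrix of full row rank may thus be taken to be
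$$\Phi=\sqrt N\,S^{1/2}\Theta,\qquad\Theta\in\mathcal O_{M,N},\qquad S\succ0\text{ diagonal},\qquad\operatorname{tr}S=1.\tag{3.1}$$
Each $V=\Phi\Psi_i$ then satisfies $VV^\top=NS$ and $\|V\|_F^2=N$. With a single basis, a few long columns can make $S$ very uneven without harming the coherence. Two generic bases rule this out.

**Lemma 3.1.** *There are absolute constants $c_0,\delta_0>0$ such that, for large $N$, the following holds with probability at least $1-e^{-c_0N}$. Every $\Phi$ of the form (3.1) with $\mu(\Phi\Psi_1),\mu(\Phi\Psi_2)\le\tau$ satisfies*
$$\|S\|_F\le4\sqrt{\tau^2+1/(\delta_0N)}.$$

*Proof.* Use $1/4$-nets on all pairs of supports of size $\lfloor\delta_0N\rfloor$, together with (F1). The probability that some submatrix of $\Psi_1^\top\Psi_2$ with at most $\delta_0N$ rows and columns has norm above $1/2$ is at most $2(9e/\delta_0)^{2\delta_0N}e^{-N/32}$. This is at most $e^{-c_0N}$ for small $\delta_0$. Assume that there is no such submatrix.

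For $i=1,2$, call a column $v_j$ of $\Phi\Psi_i$ long if $|v_j|^2>1/\delta_0$, and short otherwise. There are at most $\delta_0N$ long columns. Let $P_i$ project onto the span of the corresponding atoms of $\Psi_i$. Then $\|P_1+P_2\|\le1+\|P_1P_2\|\le3/2$. Hence the matrices
$$S_i:=\frac1N\sum_{j\text{ short}}v_jv_j^\top=S^{1/2}\Theta(I-P_i)\Theta^\top S^{1/2}$$
satisfy $S\preceq2(S_1+S_2)$. Finally,
$$\|S_i\|_F^2=N^{-2}\sum_{j,k\text{ short}}\langle v_j,v_k\rangle^2\le\tau^2+\frac1{\delta_0N}.\qquad∎$$

### 3.2. The lower bound

We will test the Gram matrix of $\Phi\Psi_i$ against a sparse kernel matrix built from the vectors of Lemma 2.2. The next lemma controls the distance from such a matrix to its linear part.

**Lemma 3.2.** *Let $U=[u_1,\dots,u_N]$ have independent uniform unit columns in $\mathbb R^n$, $n\ge3$, and put $z=\langle u_1,u_2\rangle$. For a bounded, odd, measurable $f$, let $F$ have entries $f(\langle u_j,u_k\rangle)$ off the diagonal and zeros on it. Define*
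$$\alpha=n\,\mathbb E[zf(z)],\qquad\nu=\mathbb Ef(z)^2,\qquad\lambda=\mathbb E\big[|f(z)|(|z|^3+n^{-3/2})\big].$$
*For every positive multiple $q$ of $4$, the matrix $\Xi:=F-\alpha(U^\top U-I)$ satisfies*
$$\mathbb E\|\Xi\|_{S_q}\le CN^{1/q}\Big(N\lambda+\sqrt{qN\nu}+qN^{1/q}\|f(z)-\alpha z\|_{L^q}\Big).$$

The proof is in Appendix A.

**Theorem 3.3** (Coherence limit). *Fix $K\ge2$ and $0<c<(1-1/K)^2$. Suppose that $N/M\to\infty$ and $\log N=o(M)$. For independent Haar orthonormal bases and all large $M$, with probability at least $1-e^{-N}-e^{-c_0N}$,*
$$\max_{i\le K}\mu(\Phi\Psi_i)\ge c\sqrt{\frac{2\log(N/M)}M}\qquad\text{for every }\Phi\in\mathbb R^{M\times N}.$$

*Proof.* Let $\mathcal B$ be the event that $\mu_K<c\tau$ and the conclusion of Lemma 3.1 holds. We assume that $\mathbb P(\mathcal B)\ge e^{-N}$ along a subsequence and derive a contradiction.

*Step 1: fixing the row weights.* On $\mathcal B$, the matrices with $\max_i\mu(\Phi\Psi_i)<c\tau$ form a nonempty open set. Select its first full-rank rational member in a fixed enumeration, and write it in the form (3.1). Since $\tau^2N\to\infty$, Lemma 3.1 gives $\|S\|_F\le5\tau$.

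Round the entries of $S$ down to multiples of $M^{-2}$. The result takes at most $(M^2+1)^M$ values. It therefore equals a deterministic matrix $R$ on an event $\mathcal E\subseteq\mathcal B$ with
$$\Lambda=-\log\mathbb P(\mathcal E)\le N+M\log(M^2+1).$$
On $\mathcal E$ we have $R\preceq S$, $\operatorname{tr}R\ge1-1/M$ and $\|R\|\le5\tau$. Both $\tau$ and $\tau\rho^{-1}\log M$ tend to zero, so $\Lambda\|R\|=o(N)$. From now on we work under $\mathbb P(\cdot\mid\mathcal E)$.

*Step 2: correlation with independent vectors.* Take $i$ and $U$ from Lemma 2.2, and put $V=\Phi\Psi_i$. Since $\|S^{-1/2}R\|_F^2\le\operatorname{tr}S=1$,
$$\sqrt N\langle\Theta\Psi_i,RU\rangle=\operatorname{tr}(S^{-1/2}RUV^\top)\le\|VU^\top\|_F.$$
By (2.1) and Jensen's inequality,
$$\mathbb E\|VU^\top\|_F^2\ge(\beta^2-o(1))N^2/M.\tag{3.2}$$

*Step 3: the test matrix.* Fix $\delta\in(0,1)$ with $c<(1-\delta)\beta^2$. Apply Lemma 3.2 to $U$, with $n=M$ and
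$$b=(1-\delta)\tau,\qquad f(z)=\operatorname{sign}(z)\mathbf 1\{|z|>b\},\qquad q=4\lceil\log\rho\rceil.$$
By (F1), $p:=\mathbb P(|z|>b)=\rho^{-(1-\delta)^2+o(1)}$, so $p\rho\ge\rho^\delta$ for large $M$. We have $\nu=p$ and $Mbp\le\alpha\le\sqrt M$, and hence $\|f(z)-\alpha z\|_{L^q}\le C\sqrt q$. Splitting at $|z|=2b$ and applying Cauchy–Schwarz to the upper part gives
$$\lambda\le9b^3p+CM^{-3/2}e^{-Mb^2}=O(b^3p).$$

Let $q'$ be conjugate to $q$. Hölder's inequality and interpolation between $S_1$ and $S_2$ give the pointwise bound
$$|\langle\Xi,V^\top V\rangle|\le N\|S\|_{S_{q'}}\|\Xi\|_{S_q}\le N(5\tau)^{2/q}\|\Xi\|_{S_q}.$$
Now $(25\tau^2N)^{1/q}=(50\rho\log\rho)^{1/q}=O(1)$ and $N^{1/q}=O(M^{1/4})$. Therefore
$$\mathbb E|\langle\Xi,V^\top V\rangle|=O(N)\Big(Nb^3p+\sqrt{qNp}+q^{3/2}M^{1/4}\Big)=o(bpN^2).\tag{3.3}$$
For the last equality, note that $b\sqrt M\asymp\sqrt q$. The three terms in parentheses, divided by $bpN$, are thus $b^2$, $O(\rho^{-\delta/2})$ and $O(q\rho^{-\delta})$.

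*Step 4: two estimates of one inner product.* By the definition of $\Xi$,
$$\langle F,V^\top V\rangle=\alpha\big(\|VU^\top\|_F^2-N\big)+\langle\Xi,V^\top V\rangle.$$
Since $N=o(N^2/M)$, equations (3.2) and (3.3) imply
$$\mathbb E\langle F,V^\top V\rangle\ge(\beta^2-o(1))\,bpN^2.$$

Let $d_{\max}$ be the largest number of nonzero entries in a row of $F$. Each row count is binomial with parameters $N-1$ and $p$, and $Np\ge M\gg\log N$. The Chernoff bound gives $\mathbb Ed_{\max}\le(1+o(1))Np$. As $\mu(V)<c\tau$,
$$\mathbb E\langle F,V^\top V\rangle\le c\tau\,\mathbb E\sum_{j,k}|F_{jk}||v_j||v_k|\le c\tau N\,\mathbb Ed_{\max}\le(c+o(1))\,\tau pN^2.$$
The two estimates force $c\ge(1-\delta)\beta^2$, a contradiction. ∎

**Remark 3.1:**

- The theorem covers the unit tight frames over which [1] optimizes. It also holds for overcomplete dictionaries that contain the $\Psi_i$ among their atoms.
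- Suppose a linear map preserves, within $1\pm\epsilon$, all distances among the origin and the $KN$ atoms. Its coherence in each basis is then $O(\epsilon)$. By [11], such a map exists in dimension $O(\epsilon^{-2}\log(2+\epsilon^2KN))$. Hence the order $\tau$ is correct throughout the range of the theorem, and two generic bases form a worst-case instance for linear JL maps, up to constants.
- Step 4 is analogous to Hoffman's eigenvalue bound for graph colouring, applied to a signed random geometric graph.

## 4. An Algorithm for Designing the Shared Sensing Matrix

The design gives each dictionary about $M/K$ rows, on which that dictionary sees an algebraic frame. The rows given to the other dictionaries act as noise. A small reserve of rows then cancels the few large inner products that this noise creates.

### 4.1. The algebraic frame

Let $r>d+1$ be prime and $m=2r$. For each polynomial $g$ over $\mathbb F_r$ with $g(0)=0$ and degree at most $d+1$, let
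$$w_g=r^{-1/2}\big(e^{2\pi\sqrt{-1}\,g(x)/r}\big)_{x\in\mathbb F_r}.$$
Regard $w_g$ and $\sqrt{-1}\,w_g$ as vectors in $\mathbb R^m$. Varying only the linear coefficient of $g$ gives an orthonormal basis, so we obtain $r^d$ bases. Weil's theorem [24, Theorem 5.38] bounds an additive character sum of a polynomial of degree $1\le k<r$ by $(k-1)\sqrt r$. Vectors from different bases therefore have inner product at most $d/\sqrt r$ in absolute value.

Form $A\in\mathbb R^{m\times N}$ from $\ell=\lfloor N/m\rfloor$ complete bases and a uniformly random subset of $N-\ell m$ vectors from one more basis. There are enough bases when $r\asymp M$, $N\le M^d$ and $M$ is large. Let the rows of $\Pi\in\mathcal O_{m,N}$ span the row space of $A$.

### 4.2. The design procedure

---

**Algorithm 1.** Design of a shared sensing matrix

*Input:* $\Psi_1,\dots,\Psi_K$, the integers $M$ and $d$, and $\delta\in(0,1/4)$.

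*Initialization:* Choose a prime $r$ with $(1-2\delta)M\le2Kr\le(1-\delta)M$, and build $A$ and $\Pi$. Set
$$n=(K-1)m,\quad m'=M-Km,\quad b=(1+\delta)\sqrt{2\log\rho/n},\quad f(z)=\operatorname{sign}(z)(|z|-b)_+.$$

1. *Divide the rows.* Let $\Phi_0$ be the vertical stack of the matrices $K^{-1/2}A\Psi_h^\top$, $h\le K$.
2. *Locate the large inner products.* For each $i$, let $G_i\in\mathbb R^{n\times N}$ be the vertical stack of the matrices $W_{hi}^{1/2}\Pi\Psi_h^\top\Psi_i$, $h\ne i$. Here the $W_{hi}$ are independent $m\times m$ Wishart matrices as in (F2). With $u_j$ the normalized columns of $G_i$, let $E_i$ have zero diagonal and off-diagonal entries $\beta f(\langle u_j,u_k\rangle)$.
3. *Cancel them.* Put $\eta=\sum_i\|E_i\|$ and $H=\eta I-\sum_i\Psi_iE_i\Psi_i^\top\succeq0$. Let $\Phi_1=ZH^{1/2}/\sqrt{m'}$, where $Z\in\mathbb R^{m'\times N}$ is an independent standard Gaussian matrix.

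*Output:* the vertical stack $\Phi$ of $\Phi_0$ and $\Phi_1$.

---

**Remark 4.1:**

- The prime exists for large $M$ by the prime number theorem. The remaining work consists of sampling, matrix products and spectral decompositions of polynomial size.
- Shrinking large Gram entries is the idea behind [2]. Here the correction is shifted by $\eta I$ so that extra rows can realize it in one pass.
- The output is not required to be a unit tight frame.

## 5. Performance Analysis

**Theorem 5.1** (Shared design). *Fix $K\ge2$, $\gamma>0$, an integer $d$ and $\delta\in(0,1/4)$. Suppose that $M^{1+\gamma}\le N\le M^d$. For independent Haar orthonormal bases, the output of Algorithm 1 satisfies w.h.p.*
$$\max_{i\le K}\mu(\Phi\Psi_i)\le\left(\frac{1+\delta}{\sqrt{1-2\delta}}\sqrt{1-\frac1K}+o(1)\right)\tau.$$

The proof is in Appendix B. The same cancellation applies to the merged dictionary.

**Theorem 5.2** (Merged dictionary). *Fix $K\ge2$, an integer $d\ge2$ and $\varepsilon>0$. Suppose that $M^2\le N\le M^d$. For independent Haar orthonormal bases, $\mu_\cup\le(1+\varepsilon)\tau$ w.h.p.*

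The proof is in Appendix C. Combining the three theorems with the evident inequality $\mu_K\le\mu_\cup$ gives the following.

**Corollary 5.3.** *Fix $\varepsilon>0$. Under the assumptions of Theorem 5.1, w.h.p.*
$$\Big(1-\frac1K\Big)^2-\varepsilon\ \le\ \frac{\mu_K}\tau\ \le\ \Big(1-\frac1K\Big)^{1/2}+\varepsilon.$$
*If also $N\ge M^2$, then w.h.p. $(1-1/K)^2-\varepsilon\le\mu_K/\mu_\cup\le1$.*

**Remark 5.1:**

- For a single basis, Section 4.1 with $M/4\le r\le M/2$ gives coherence at most $2d/\sqrt M$. In the range of Theorem 5.1, sharing the sensing matrix therefore costs a factor of order $\sqrt{\log M}$. The sparsity level certified by coherence drops by the same factor.
- A Gaussian sensing matrix gives coherence $(2+o(1))\sqrt{\log N/M}$ in this range [13]. Algorithm 1 improves on it by a constant factor, and by Theorem 3.3 no design improves on its order.

## 6. Conclusion

For $K\ge2$ generic orthonormal bases and $M^{1+\gamma}\le N\le M^d$, the best shared sensing matrix has coherence $(1-\Theta(1/K))\sqrt{2\log(N/M)/M}$. The Welch order, attainable for one basis, is lost as soon as a second is added. When also $N\ge M^2$, the CCS structure improves on the merged dictionary by only a fraction $O(1/K)$.

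We have not found the exact constant for fixed $K$, which lies between $(1-1/K)^2$ and $(1-1/K)^{1/2}$. Our results concern coherence and generic bases. They do not bound the reconstruction gains observed in [1] with learned, correlated dictionaries.

## Appendix A. Proof of Lemma 3.2

Separating the linear part of a kernel matrix is standard [18]. Bounding kernel matrices by decoupling and noncommutative moment inequalities is also a known method [19].

We use the matrix Rosenthal inequality [21, Corollary 7.4] for rank-one summands. For independent random vectors $x_j$ and a positive multiple $q$ of $4$, it states that
$$\big(\mathbb E\|[x_1,\dots,x_N]\|_{S_q}^q\big)^{1/q}\le\Big\|\Big(\sum_j\mathbb E\,x_jx_j^\top\Big)^{1/2}\Big\|_{S_q}+C\sqrt q\Big(\sum_j\mathbb E|x_j|^q\Big)^{1/q}.\tag{A.1}$$
It extends to separable Hilbert spaces by finite-dimensional approximation.

Let $\xi(z)=f(z)-\alpha z$. This function is odd and orthogonal to $z$, and $\mathbb E\xi(z)^2\le\nu$. The matrix $\Xi$ has zero diagonal and off-diagonal entries $\xi(\langle u_j,u_k\rangle)$.

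Let $\Xi'=(\xi(\langle u_j,u_k'\rangle))_{j,k}$, where $(u_k')$ is an independent copy of $(u_k)$. The decoupling inequality for Banach-space-valued U-statistics [20] gives
$$\mathbb E\|\Xi\|_{S_q}\le C\,\mathbb E\|\Xi'-\operatorname{diag}\Xi'\|_{S_q}\le2C\,\mathbb E\|\Xi'\|_{S_q}.$$

Let $\mathcal T$ be the integral operator with kernel $\xi(\langle u,v\rangle)$ on $L^2$ of the uniform probability measure on the sphere. Let $\mathcal D:\mathbb R^N\to L^2$ have columns $\xi(\langle\cdot,u_k'\rangle)$. Given $(u_k')$, the rows $x_j$ of $\Xi'$ are independent with second-moment matrix $\mathcal D^*\mathcal D$. The columns of $\mathcal D$ are independent, with squared norm at most $\nu$ and second-moment operator $\mathcal T^2$. Apply (A.1) to the rows of $\Xi'$, to the columns of $\mathcal D$, and to the entries of $x_1$. This gives
$$
\begin{aligned}
(\mathbb E\|\Xi'\|_{S_q}^q)^{1/q}&\le\sqrt N\,(\mathbb E\|\mathcal D\|_{S_q}^q)^{1/q}+C\sqrt q\,N^{1/q}(\mathbb E|x_1|^q)^{1/q},\\
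(\mathbb E\|\mathcal D\|_{S_q}^q)^{1/q}&\le\sqrt N\,\|\mathcal T\|_{S_q}+C\sqrt q\,N^{1/q}\sqrt\nu,\\
(\mathbb E|x_1|^q)^{1/q}&\le\sqrt{N\nu}+C\sqrt q\,N^{1/q}\|\xi(z)\|_{L^q}.
\end{aligned}
$$
Since $\|\mathcal T\|_{S_2}^2\le\nu$, interpolation yields
$$N\|\mathcal T\|_{S_q}\le N^{1/q}(N\|\mathcal T\|)^{1-2/q}(\sqrt{N\nu})^{2/q}\le N^{1/q}\big(N\|\mathcal T\|+\sqrt{N\nu}\big).$$

It remains to show that $\|\mathcal T\|\le C\lambda$. By the Funk–Hecke formula [25], the eigenvalues of $\mathcal T$ are $\mathbb E[\xi(z)P_k(z)]$, where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. They vanish for even $k$ and for $k=1$. For odd $k\ge3$ they equal $\mathbb E[f(z)P_k(z)]$.

Laplace's formula [25] reads $P_k(z)=\mathbb E_w\big(z+\sqrt{-1}\sqrt{1-z^2}\,w\big)^k$, where $w$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The base has modulus at most one. Thus, for $k\ge3$,
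$$|P_k(z)|\le\mathbb E_w(z^2+w^2)^{3/2}\le C(|z|^3+n^{-3/2}),$$
which proves the claim. ∎

## Appendix B. Proof of Theorem 5.1

Here $\tau\asymp\sqrt{\log N/M}$, so both $M^{-1/2}$ and $\sqrt{\log N/N}$ are $o(\tau)$. All entrywise estimates below hold w.h.p. and uniformly over the entries. We need two further standard facts.

- **(F3)** For a fixed symmetric $\Delta$ and a Haar $O$ of order $N$, all entries of $O^\top\Delta O-N^{-1}(\operatorname{tr}\Delta)I$ are w.h.p. at most $CN^{-1}(\|\Delta\|_F\sqrt{\log N}+\|\Delta\|\log N)$ in absolute value. This follows from the Hanson–Wright inequality [22] and polarization.
- **(F4)** An $L$-Lipschitz function of a Haar element of $SO(k)$, in the Frobenius metric, deviates from its mean by more than $t$ with probability at most $2e^{-kt^2/(CL^2)}$ [23].

*Step 1: the frame.* We have $AA^\top=\ell I+P'$, where $P'$ projects onto the span of the partial basis. Hence $P:=\Pi^\top\Pi$ satisfies
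$$P=\frac1\ell\Big(A^\top A-\frac{A^\top P'A}{\ell+1}\Big),\qquad\Big\|A^\top A-\frac NmP\Big\|\le1.$$
Let $j\ne k$. If $a_j$ or $a_k$ belongs to the partial basis, then $a_j^\top P'a_k=\langle a_j,a_k\rangle$. Otherwise $a_j^\top P'a_k$ is a sum of at most $m$ terms sampled without replacement. Each term is bounded by $d^2/r$, and the mean of the sum is bounded by $d/\sqrt r$. Hoeffding's inequality shows that the sum is $O(\tau)$. We may therefore fix $A$ so that
$$P_{jj}\le1/\ell,\qquad|P_{jk}|=O(\tau/\ell)=o(\tau)\quad(j\ne k).\tag{B.1}$$

*Step 2: the Gram matrix before cancellation.* Fix $i$. The matrices $O_{hi}=\Psi_h^\top\Psi_i$, $h\ne i$, are independent and Haar distributed. By (F2), $G_i$ is standard Gaussian. Moreover,
$$\Psi_i^\top\Phi_0^\top\Phi_0\Psi_i=\frac{A^\top A}K+\frac{G_i^\top G_i}{Km}-\frac1K\sum_{h\ne i}O_{hi}^\top\Delta_hO_{hi},\qquad\Delta_h:=\frac{\Pi^\top W_{hi}\Pi}m-A^\top A.$$
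The matrix $\Delta_h$ is independent of $O_{hi}$, has rank at most $m$, and has norm $O(\sqrt{N/m})$. By (F3), the last sum has off-diagonal entries $O(\sqrt{\log N/N})$ and diagonal entries $o(1)$.

The columns of $G_i$ have squared norm $(1+o(1))n$, and $n/(Km)=\beta$. Also $|\langle u_j,u_k\rangle|=O(\tau)$ by (F1), while $\mu(A)=o(\tau)$. Thus the Gram matrix has diagonal entries $1+o(1)$ and off-diagonal entries
$$\beta\langle u_j,u_k\rangle+o(\tau).\tag{B.2}$$

*Step 3: the correction has small norm.* Apply Lemma 3.2 with the soft threshold $f$ and $q=4\lceil\log N\rceil$. Put $\bar p=e^{-nb^2/2}\le\rho^{-1-2\delta}$. Integrating the tail bound in (F1) gives $\mathbb E[|z|^k\mathbf 1\{|z|>b\}]=O(b^k\bar p)$ for $k\le4$. Since $|f(z)|\le|z|$, each of $N\nu$, $N\lambda$ and $\alpha N/n$ is
$$O(Nb^2\bar p)=O(\rho^{-2\delta}\log N).$$
Also $0\le\alpha\le1$, so $\|f(z)-\alpha z\|_{L^q}=O(\sqrt{q/n})$. As $\rho\ge M^\gamma$, the lemma gives $\mathbb E\|\Xi\|\to0$. By (F2), $\|U^\top U\|=O(N/n)$ w.h.p., so the linear part also tends to zero. Hence $\eta=o(1)$ w.h.p.

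*Step 4: the corrections do not interfere.* For $h\ne i$, we show that the off-diagonal entries of
$$Y:=\Psi_i^\top\Psi_hE_h\Psi_h^\top\Psi_i=O_{ih}E_hO_{ih}^\top$$
are $o(\tau)$. Since $E_h$ depends on $O_{ih}$, fact (F3) does not apply, and we use a symmetry instead.

Let $Q$ be orthogonal and commute with $P$. Then $\Pi Q=Q_1\Pi$ for an orthogonal $Q_1$ of order $m$. The substitution
$$(O_{ih},W_{ih})\mapsto(QO_{ih},\,Q_1W_{ih}Q_1^\top)$$
preserves the joint law of the variables that define $G_h$. It multiplies one block of $G_h$ on the left by $Q_1$, so it leaves $E_h$ unchanged. Therefore $Y$ has the same law as $QYQ^\top$, where $Q$ is independent and Haar distributed on the group $SO(m)\times SO(N-m)$ acting on the range and kernel of $P$.

Condition on $Y$, with $\|Y\|\le1$. The mean of $QYQ^\top$ is $c_1P+c_2(I-P)$ with $|c_1|,|c_2|\le1$. Its off-diagonal entries are $o(\tau)$ by (B.1). Again by (B.1), each entry of $QYQ^\top$ is $2\ell^{-1/2}$-Lipschitz in the first factor of $Q$. It is $2$-Lipschitz in the second. Since $\ell m\asymp N-m\asymp N$, applying (F4) to each factor in turn bounds all deviations by $O(\sqrt{\log N/N})=o(\tau)$.

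*Step 5: the extra rows.* We have $0\preceq H\preceq2\eta I$ and $m'\ge\delta M$. By Bernstein's inequality, all entries of $\Psi_i^\top(\Phi_1^\top\Phi_1-H)\Psi_i$ are
$$O\big(\eta\sqrt{\log N/m'}\big)=o(\tau).$$
By Steps 3 and 4, the extra rows thus add $o(1)$ to the diagonal of the $i$-th Gram matrix and $-(E_i)_{jk}+o(\tau)$ off the diagonal. Since $|z-f(z)|\le b$, equation (B.2) gives $\mu(\Phi\Psi_i)\le\beta b+o(\tau)$. The theorem follows from $n\ge\beta(1-2\delta)M$. ∎

## Appendix C. Proof of Theorem 5.2

Fix a small $\delta>0$, and put $m=\lfloor(1-\delta)M\rfloor$ and $\Psi=[\Psi_1\ \cdots\ \Psi_K]$. Let $X_i$ consist of the first $m$ rows of $\Psi_i$, and $Y_i$ of the remaining rows. Take $\Phi_0=\sqrt{N/m}\,[I_m\ \ 0]$.

For independent Wishart matrices $W_i$, the matrix $[W_1^{1/2}X_1\ \cdots\ W_K^{1/2}X_K]$ is standard Gaussian. Let $u_1,\dots,u_{KN}$ be its normalized columns. Since $N\ge M^2$, fact (F2) gives $\|N^{-1/2}W_i^{1/2}-I\|=O(M^{-1/2})=o(\tau)$. The Gram matrix of $\Phi_0\Psi$ therefore has diagonal entries $1+o(1)$ and off-diagonal entries $\langle u_j,u_k\rangle+o(\tau)$.

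Let $f$ be the soft threshold at $b=(1+\delta)\sqrt{2\log\rho/m}$. Let $E$ be the $KN\times KN$ matrix with zero diagonal and off-diagonal entries $f(\langle u_j,u_k\rangle)$. Step 3 of Appendix B, with $KN$ vectors in $\mathbb R^m$, gives $\|E\|=o(1)$ w.h.p. Append $M-m$ rows as in Algorithm 1, using
$$H=K\|E\|I-\Psi E\Psi^\top\succeq0.$$
As in Step 5, the merged dictionary then has coherence at most $b+o(\tau)$, provided that the off-diagonal entries of $\Psi^\top\Psi E\Psi^\top\Psi-E$ are $o(\tau)$. We now verify this condition.

Write $\Psi^\top\Psi=I+\Delta_X+\Delta_Y$. The last two matrices have zero diagonal blocks, and off-diagonal blocks $X_i^\top X_h$ and $Y_i^\top Y_h$, respectively. The columns of each $X_i$ have norm $O(\sqrt{m/N})=O(M^{-1/2})$, and hence so do the rows and columns of $\Delta_X$. Every term containing $\Delta_X$ thus has entries $o(\tau)$. It remains to treat
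$$\Delta_YE+E\Delta_Y+\Delta_YE\Delta_Y.\tag{C.1}$$

Replace each $Y_i$ by $Q_iY_i$, where the $Q_i$ are independent and Haar distributed on $SO(N-m)$. This changes neither $E$ nor the joint law. Conditionally on the other variables, each entry of (C.1) is $O(1)$-Lipschitz in each $Q_i$. By (F4), all entries are within $O(\sqrt{\log N/N})$ of their means.

A term in which some $Q_i$ occurs exactly once has mean zero. Only two kinds of terms remain, both from $\Delta_YE\Delta_Y$. In each, $Q=Q_i^\top Q_h$ with $h\ne i$, and $D$ is a fixed matrix with $\|D\|\le\|E\|$.

- A term $Y_i^\top QDQ^\top Y_i$ has mean $\frac{\operatorname{tr}D}{N-m}(I-X_i^\top X_i)$, whose off-diagonal entries are $O(m/N)$.
- A term $Y_i^\top QDQY_h$ has mean $Y_i^\top D^\top Y_h/(N-m)$, whose entries are $O(1/N)$.

Both are $o(\tau)$. Hence $\mu_\cup\le\big((1+\delta)/\sqrt{1-\delta}+o(1)\big)\tau$ w.h.p., and it suffices to choose $\delta$ small. ∎
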